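# Well-Behavedness of Attribute Evaluation Functions by Random Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evaluation function is well-behaved if an optimal multisplit of a numerical attribute can always be found on boundary points. Elomaa and Rousu (1999) proved this for Information Gain, Training Set Error, Gain Ratio, and Normalized Distance Measure. The last two are neither convex nor cumulative, and were handled by differentiating a quotient twice. We give a shorter proof that treats all four functions by one construction. Draw a random example from each block, and move the whole block into the interval of that example. This preserves the joint distribution of class and interval. The result for the two ratios then follows because conditioning reduces entropy. The proof needs no derivatives and no induction on thresholds. It also gives the strong form of the theorem: if the sample contains at least two classes, every partition that is optimal for either ratio lies on boundary points.

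**Keywords:** decision trees, numerical attributes, boundary points, gain ratio, randomized rounding

## 1. Introduction

A decision tree learner that tests a numerical attribute must first divide its range into intervals. The candidate partitions are ranked by an *evaluation function*, and the cost of finding the best one depends on how many thresholds have to be tried. One would like to skip every threshold that falls inside a run of examples of one class. The thresholds that remain are the *boundary points*.

Fayyad and Irani (1992) justified this restriction for binary splitting with class entropy. Elomaa and Rousu (1999) called a function *well-behaved* if the restriction is harmless under every bound on the arity. Their main result is that Information Gain, Training Set Error, Gain Ratio, and Normalized Distance Measure are all well-behaved.

The hardest part of that result is their Theorem 4, on Gain Ratio. Its proof divides the sample into five parts around one threshold and expands the numerator and denominator as functions of that threshold's position. It then computes both second derivatives and examines the stationary points of the quotient. The corresponding proof for Normalized Distance Measure is outlined, and Training Set Error has a separate case analysis. Later, Elomaa and Rousu (2000) reduced the candidates to *segment borders*, and Elomaa and Rousu (2002) treated convex evaluation functions directly by Jensen's inequality. The two ratios are not convex, so that shorter argument does not cover them.

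This paper contributes the following.

- A random rounding that takes all thresholds to boundary points at once. It does not depend on the evaluation function.
- A proof of the theorem for both ratios, in its strong form, by one chain of inequalities. Its only analytic ingredient is that information gain is non-negative and vanishes only under independence.
- The results for the other functions, and the extension to segment borders, from the same rounding. We also show that the original claim for the MDL/MML cost function needs a restriction on the arity.

Section 2 fixes the notation and Section 3 introduces the rounding. Section 4 applies it to the evaluation functions. Section 5 discusses segment borders and related work, and Section 6 concludes.

## 2. Problem setting

This section recalls the definitions of Elomaa and Rousu (1999), with partitions written as maps and scores as entropies.

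### 2.1. Bins, blocks, and partitions

Let $S$ be a finite, non-empty sample sorted by a numerical attribute $A$. An example $s$ has a value $\mathrm{val}_A(s)$ and a class $\mathrm{val}_C(s)\in\{1,\dots,m\}$. A *bin* consists of all examples with a given value. Merging two adjacent bins whenever their union contains only one class yields the *blocks*. The largest value in each block is a *boundary point*. Thus, **within each block either the class or the value is constant.**

A *partition* into at most $k$ intervals is a map $z\colon S\to\{1,\dots,k\}$ such that

$$\mathrm{val}_A(s)\le \mathrm{val}_A(t)\quad\Longrightarrow\quad z(s)\le z(t).$$

We write $\Pi_k$ for the set of these maps. The *intervals* of $z$ are the non-empty sets $z^{-1}(i)$, and their number is its *arity*. A partition of arity one is *trivial*. A partition is *on boundary points* if it is constant on every block.

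*Definition 1.* An evaluation function is *well-behaved* if, for every sample and every $k\ge1$, some optimal member of $\Pi_k$ is on boundary points. It is *useful* if this holds for $k=2$.

### 2.2. Evaluation functions

Let $X$ be a uniformly random example from $S$, and let $Y=\mathrm{val}_C(X)$. With $H$ denoting entropy, the Average Class Entropy and the two normalizing terms are

$$ACE(z)=H(Y\mid z(X)),\qquad \kappa(z)=H(z(X)),\qquad \lambda(z)=H(Y,z(X)).$$

Information Gain and Gain Ratio (Quinlan, 1986) and Normalized Distance Measure (López de Màntaras, 1991) are

$$IG=H(Y)-ACE,\qquad GR=IG/\kappa,\qquad ND=1-IG/\lambda .$$

The first two are maximized and the third is minimized. Both denominators are positive on non-trivial partitions. On trivial partitions $IG=0$, and we give both quotients their worst value, $0$.¹

We need one textbook fact (Cover & Thomas, 2006, Theorem 2.6.5). For random variables $U$ and $R$ with finitely many values,

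$$H(U\mid R)\le H(U),\quad\text{with equality exactly when $U$ and $R$ are independent.}\tag{1}$$

Applying (1) given each value of a third variable $W$, and averaging, yields $H(U\mid W,R)\le H(U\mid W)$.

## 3. Rounding a partition onto boundary points

Choose one *representative* uniformly at random from each block, independently of the other choices and of $X$. Let $R(s)$ be the representative of the block that contains $s$. The *rounding* of a partition $z$ is $z\circ R$: each example goes to the interval of its representative. Write $Z=z(R(X))$.

**Lemma 1.** *Let $z\in\Pi_k$. Every outcome of $z\circ R$ belongs to $\Pi_k$, is on boundary points, and has arity at most that of $z$. Moreover, $(Y,Z)$ has the same distribution as $(Y,z(X))$.*

**Proof:** The representatives are in the same order as their blocks, so $z\circ R\in\Pi_k$. This map is constant on blocks and takes only values that $z$ takes.

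For the last claim, condition on the block that contains $X$. Both $X$ and $R(X)$ are then uniform on that block, so $z(X)$ and $Z$ have the same distribution. If the class is constant on the block, this suffices. Otherwise the value is constant on it, and $Z=z(X)$. □

*Example.* Take four examples with distinct values and classes $a,a,a,b$, partitioned as $aa\,|\,ab$. The rounding is $aaa\,|\,b$ with probability $2/3$. With probability $1/3$, everything goes to the second interval. On average, the first interval still holds two $a$'s, and the second holds one $a$ and one $b$.

**Lemma 2.** *If $z$ is not on boundary points, then*

$$\mathbb E\,IG(z\circ R)\ge IG(z),\qquad \mathbb E\,\kappa(z\circ R)<\kappa(z),\qquad \mathbb E\,\lambda(z\circ R)<\lambda(z).$$

**Proof:** Since $z$ splits a block, the mean of $Z$ is smaller when every representative is the first example of its block than when every representative is the last. Hence neither $Z$ nor $(Y,Z)$ is independent of $R$. Therefore

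$$\begin{aligned}
\mathbb E\,ACE(z\circ R)&=H(Y\mid Z,R)\le H(Y\mid Z)=ACE(z),\\
\mathbb E\,\kappa(z\circ R)&=H(Z\mid R)<H(Z)=\kappa(z),\\
\mathbb E\,\lambda(z\circ R)&=H(Y,Z\mid R)<H(Y,Z)=\lambda(z).
\end{aligned}$$

In each line, the first equality holds because $X$ is uniform given $R$, the inequality comes from (1), and the last equality is Lemma 1. □

## 4. The well-behavedness of common evaluation functions

We take the two ratios first and then the cumulative functions. Corollaries 1 and 2 together are the main result of Elomaa and Rousu (1999). Sections 4.3 and 4.4 account for the other boundary point theorems of that paper and are not needed for the main result.

### 4.1. Gain Ratio and Normalized Distance Measure

The following is the strong form of Theorems 4 and 6 of Elomaa and Rousu (1999).

**Theorem 1.** *Let $S$ contain at least two classes, and let $k\ge1$. Every member of $\Pi_k$ that is optimal for $GR$ or for $ND$ is on boundary points.*

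**Proof:** Let $D$ be $\kappa$ or $\lambda$, and let $z$ maximize $IG/D$ over $\Pi_k$, with value $\rho\ge0$. Then $IG\le\rho D$ throughout $\Pi_k$. Suppose that $z$ is not on boundary points. If $\rho>0$, Lemmas 1 and 2 give the contradiction

$$IG(z)\;\le\;\mathbb E\,IG(z\circ R)\;\le\;\rho\,\mathbb E\,D(z\circ R)\;<\;\rho\,D(z)\;=\;IG(z).$$

If $\rho=0$, then every binary partition has zero gain, since $z$ is non-trivial and so $k\ge2$. By (1), every initial run of bins has the same class proportions as $S$. By subtraction, so does every bin. Each bin therefore contains at least two classes and is a block by itself. No partition can split such a block, which is again a contradiction. □

Taking $k=|S|$ covers unbounded arity. If $S$ contains only one class, all partitions have the same score. The hypothesis of Theorem 1 thus cannot be dropped, but in that case the trivial partition is optimal.

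**Corollary 1.** *$GR$ and $ND$ are well-behaved.*

### 4.2. Information Gain and Training Set Error

Information Gain is already settled by Lemma 2, because some outcome of the rounding is at least as good as the average. For other functions, let $n_i(z)\in\mathbb R^m$ be the vector of class counts in $z^{-1}(i)$.

**Theorem 2.** *Let $F(z)=\sum_{i=1}^k f(n_i(z))$, where $f$ is concave on $[0,\infty)^m$ and $f(0)=0$. For every $z\in\Pi_k$, some outcome $z'$ of the rounding satisfies $F(z')\le F(z)$.*

**Proof:** Multiplying the two equal distributions in Lemma 1 by $|S|$ gives $\mathbb E\,n_i(z\circ R)=n_i(z)$. Jensen's inequality now gives $\mathbb E\,F(z\circ R)\le F(z)$. □

Training Set Error, $TSE$, is the number of examples outside the majority class of their interval, and is minimized. It has the form above with $f(x)=\sum_jx_j-\max_jx_j$, which is concave.

**Corollary 2.** *$IG$ and $TSE$ are well-behaved.*

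### 4.3. The MDL/MML cost function

Fix $\alpha>0$. The code of Wallace and Patrick (1993) charges an interval with class counts $x$ the length

$$WP(x)=\log_2\frac{(m\alpha)^{\overline{x_1+\dots+x_m}}}{\prod_j\alpha^{\overline{x_j}}},\qquad\text{where } u^{\overline t}=u(u+1)\cdots(u+t-1).$$

For a sample with $V\ge2$ bins and a partition $z$ of arity $h$, Elomaa and Rousu (1999) define

$$WP_{\rm cost}(z)=\log_2(V-1)+\log_2\binom{V-1}{h-1}+\sum_i WP(n_i(z)).$$

**Theorem 3.** *If $k\le\lfloor V/2\rfloor+1$, some minimizer of $WP_{\rm cost}$ over $\Pi_k$ is on boundary points. In particular, $WP_{\rm cost}$ is useful.*

**Proof:** Let $\mu$ be the Dirichlet distribution with all $m$ parameters equal to $\alpha$. Its moment formula reads

$$WP(x)=-\log_2\int\prod_j\theta_j^{x_j}\,d\mu(\theta).$$

The right side vanishes at $0$ and is concave on $[0,\infty)^m$ by Hölder's inequality. Theorem 2 therefore applies to the sum in $WP_{\rm cost}$. Rounding does not raise $h$, and the binomial coefficient is non-decreasing in $h$ on the stated range. □

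The case $k=2$ is Theorem 7 of Elomaa and Rousu (1999). Their Corollary 1 asserts that $WP_{\rm cost}$ is well-behaved, but this fails because the binomial term eventually decreases with $h$.

*Example.* Let $m=2$ and $\alpha=1$, and take three examples with distinct values and classes $a,a,b$. The partitions on boundary points are $aab$ and $aa\,|\,b$. Their costs are $\log_2(2\cdot1\cdot12)$ and $\log_2(2\cdot2\cdot3\cdot2)$, both equal to $\log_2 24$. The partition $a\,|\,a\,|\,b$ costs only $\log_2(2\cdot1\cdot2^3)=\log_2 16$.

### 4.4. Useful cumulative functions

A function to be minimized is *cumulative* if it has the form $c(S)\sum_i f(S_i)$, where the $S_i$ are the intervals and $c(S)>0$.² For completeness we include Theorem 2 of Elomaa and Rousu (1999). The exchange argument is theirs, and nothing above depends on it.

**Theorem 4.** *A useful cumulative function is well-behaved.*

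**Proof:** Among the optimal members of $\Pi_k$, take one with the fewest thresholds inside blocks. Suppose that it has such a threshold, and let $S'$ be the union of the two intervals next to it. By usefulness, we can split $S'$ into at most two intervals on its own boundary points without increasing the sum. This either deletes the threshold or moves it between two adjacent bins that together contain more than one class, hence to a boundary point of $S$. Both outcomes contradict the choice of the partition. □

## 5. Discussion

The proof also yields the refinement of Elomaa and Rousu (2000). A *segment* is a maximal run of adjacent bins with equal class proportions. Choose one representative per segment instead of one per block. Given the segment of $X$, the class $Y$ is independent of $z(X)$ because the proportions are equal. It is also independent of $Z$, because the representative is drawn independently of $X$. Since $Z$ and $z(X)$ have the same conditional distribution, Lemma 1 holds for segments. Lemma 2 and Theorems 2 and 3 follow as before. So does Theorem 1 whenever there are at least two segments, since $\rho=0$ would put all bins into one segment.

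The ingredients of the proof have been used before. The closest idea comes from channel quantization. There a stochastic quantizer is a mixture of deterministic ones, so a deterministic quantizer maximizes mutual information (Kurkoski & Yagi, 2014, Lemma 1). He, Cai, Song, and Mei (2019, Lemma 1) give the version for concave impurities, whose optimal partitions were studied by Burshtein, Della Pietra, Kanevsky, and Nádas (1992). In that language, Lemma 1 views a partition as a stochastic quantizer of the blocks and observes that its deterministic components are again interval partitions.

Rounding at random so as to preserve expectations is a standard technique (Raghavan & Thompson, 1987). So is replacing an optimal ratio by the inequality $IG\le\rho D$ (Dinkelbach, 1967). The opposite curvature of the numerator and denominator already drives the calculation of Elomaa and Rousu (1999), who credit Codrington and Brodley with an independent treatment of binary splits. Lemma 2 obtains the needed consequence of that curvature without calculation. Theorem 2 is essentially the Jensen argument of Elomaa and Rousu (2002). The simplification claimed here is the proof of Theorem 1, which we have not seen elsewhere.

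## 6. Conclusion

Sending each block to the interval of a random member preserves class counts on average. Consequently, for a partition that splits a block, the expected gain does not fall and the expected denominators strictly fall. This explains why Gain Ratio and Normalized Distance Measure have their optima on boundary points although neither is convex. Rounding may empty an interval, which is why the conclusion holds for an upper bound on the arity. Elomaa and Rousu (1999) show that it fails for the two ratios when the arity is fixed exactly.

## Notes

1. Elomaa and Rousu (1999) leave the two ratios undefined on trivial partitions. Theorem 1 also holds under that convention, because a partition that is optimal among the non-trivial members of $\Pi_k$ is optimal in $\Pi_k$.
2. The sign of the coefficient is left implicit in the original definition. A sign common to all samples can be absorbed into $f$.
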